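# Johnson–Lindenstrauss Embeddings without RIP: Almost Isometries from the ℓ₁/ℓ₂ Ratio of the Null Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

In compressive sensing, stable recovery of sparse signals is governed by the smallest ratio $\|v\|_1/\|v\|_2$ on the null space of the measurement matrix. General theorems that turn a fixed matrix into a distance-preserving map have instead relied on the Restricted Isometry Property (RIP). We show that the ratio suffices here as well.

Let $A$ be any $m\times n$ matrix whose ratio is at least $\sqrt k$. Put $q=c\varepsilon^{10}k^2/(m\log^{14}2n)$ and suppose that $q\ge\log 2n$. We construct a norm on $\mathbb R^m$ in which $A$, with its columns randomly signed and permuted, preserves the Euclidean length of any fixed vector within $1\pm\varepsilon$ with probability at least $1-e^{-q}$. A uniform version holds on arbitrary bounded sets, with an additive error controlled by Gaussian width. Thus, up to logarithmic factors, the Kashin–Garnaev–Gluskin inequality characterizes the matrices that become optimal almost isometries in this way. When $n\ge m^2/k$, the order $k^2/m$ is best possible up to logarithmic factors. In general the norm cannot be Euclidean, and the permutation cannot be omitted.

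**Key words.** Compressive sensing, non-RIP analysis, Johnson–Lindenstrauss embedding, Gaussian width, prior information.

## 1 Introduction

### 1.1 What Does the Null Space Determine?

Compressive sensing (CS) acquires a signal $x\in\mathbb R^n$ through measurements $Ax\in\mathbb R^m$, where $m<n$. If $B$ is nonsingular, then $BAx$ carries the same information as $Ax$, although $B$ can destroy the RIP of $A$. For this reason Zhang [24] asked whether CS needs RIP at all. He derived recovery results from a condition on the null space alone:

$$\|v\|_1\ge\sqrt k\,\|v\|_2\qquad\text{for all }v\in\mathcal N(A).\tag{1}$$

By the work of Kashin [13] and of Garnaev and Gluskin [7], the best possible order is $k=cm/\log(en/m)$, and Gaussian matrices attain it. With this value of $k$, condition (1) is called the KGG inequality.

Gaussian matrices do much more than recover sparse signals. They nearly preserve distances on any $e^{cm}$ points [10], and more generally on any set of small Gaussian width [8]. This is what makes them useful for other signal models, for sketching and for data analysis.

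Condition (1) appears far weaker. It says only that nearly sparse vectors are not annihilated. Does it nevertheless force the measurements to reveal the length of an arbitrary vector?

### 1.2 Current Theory

Kashin and Temlyakov [14] showed that (1) is equivalent, up to constants, to stable recovery by $\ell_1$-minimization; see also [3, 4]. Nelson, Nguyen and Woodruff [20] used the same ratio to estimate $\|x\|_2$ from $Ax$ with an additive error of order $\|x\|_1/\sqrt k$. This gives a small relative error only when $x$ is nearly sparse.

Relative errors for arbitrary vectors are available under RIP. Improving on Ailon and Liberty [1], Krahmer and Ward [15] proved that an RIP matrix with random column signs is a Johnson–Lindenstrauss embedding. Oymak, Recht and Soltanolkotabi [21] and Mendelson [18] extended this to arbitrary sets under multiscale forms of RIP.

These arguments use both the upper and the lower isometry bounds. Null space conditions are known to be weaker than RIP [5], even after row operations [2].

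### 1.3 Contributions of this Paper

We prove a theorem of Krahmer–Ward type whose only hypothesis on the matrix is (1). There are three contributions.

(i) Every matrix satisfying (1), with $k^2/m$ above a fixed power of $\varepsilon^{-1}\log n$, becomes a $(1\pm\varepsilon)$-isometry into a suitable normed space after its columns are randomly signed and permuted. For KGG matrices and fixed $\varepsilon$, the sets that can be embedded have the same Gaussian width as for Gaussian matrices, up to logarithmic factors. Conversely, such an embedding forces the KGG inequality up to logarithmic factors.

(ii) For any closed prior-information set of low complexity, the same measurements determine an almost best Euclidean approximation of an arbitrary fixed signal.

(iii) Examples show that the order $k^2/m$, the non-Euclidean norm and the permutation are all needed in general.

The proof starts from a quadratic estimator of $\|x\|_2^2$ that is unbiased but need not concentrate. Replacing it by the optimal value of a Lasso problem [23] gives concentration at the cost of a bias. By Moreau's decomposition [19], this bias is a *convex* function of $x$. It depends essentially on the large entries of $x$ only, and (1) lets us restore it by a second convex function of the measurements. A level set of the sum is the unit ball of our norm.

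Treating large and small entries separately is familiar from [15] and from streaming algorithms [12]. The approximate identity used in Section 2.2 appears in the work of Juditsky and Nemirovski [11].

We have not optimized the powers of $\varepsilon$ and $\log n$, and we do not claim that the norm can be evaluated in polynomial time.

### 1.4 Notation and Organization

Throughout, $1\le m<n$, $k\ge1$ and $L=\log(2n)$. We write $\mathcal V=\mathcal N(A)$ for the null space and $\mathcal E=\mathcal V^\perp$ for the row space. Since $\mathcal V$ contains a nonzero vector with at most $m+1$ nonzeros, (1) implies $k\le\min\{2m,n\}$. The letters $c$ and $C$ denote positive absolute constants, whose values may change.

The matrix $U$ is uniformly distributed over the $n\times n$ signed permutation matrices. For every matrix $H$,

$$\mathbf E\,(Ux)^TH(Ux)=\frac{\operatorname{tr}H}{n}\,\|x\|_2^2.\tag{2}$$

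Let $u_j=j^{-1/2}(e_1+\dots+e_j)$. The vector $Uu_j$ is uniform on a set $\mathcal F_j$ of at most $e^{jL}$ unit vectors. The Gaussian width of a nonempty bounded set $T$ is $w(T)=\mathbf E\sup_{x\in T}\langle g,x\rangle$, where $g$ is standard normal.

Section 2 collects the tools. Section 3 states and proves the embedding theorem. Section 4 treats its optimality, and Section 5 concludes.

## 2 Signed Permutations and the Row Space

### 2.1 Preliminaries

The first three lemmas are standard in nature. The first follows Maurey's martingale method [17].

**Lemma 1.** *If $|f(z)-f(z')|\le a\|z-z'\|_1$ for all $z,z'$, then*

$$\mathbf{Prob}\{|f(Ux)-\mathbf Ef(Ux)|>ta\|x\|_2\}\le2e^{-t^2/32}.$$

*Proof.* Assume $|x_1|\ge\dots\ge|x_n|$ and reveal the columns of $U$ in order. Given the first $i-1$ columns, any two choices of column $i$ can be coupled by a swap, so that the completed matrices differ only in column $i$ and in at most one later column. The two values of $Ux$ then differ by at most $4|x_i|$ in $\ell_1$-norm. Hence the $i$-th martingale difference is at most $4a|x_i|$ in magnitude, and Azuma's inequality applies. ∎

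**Lemma 2.** *For $x,y\in\mathbb R^n$ and $t>0$, with probability at least $1-2e^{-t}$,*

$$|\langle y,Ux\rangle|\le C\Big(\sqrt{t/n}\,\|y\|_2\|x\|_2+t\|y\|_\infty\|x\|_\infty\Big).$$

*Proof.* Let $\pi$ be the permutation in $U$. The variables $|y_{\pi(i)}|$ are negatively associated [9]. In particular, the mean of a product of nonnegative increasing functions, one of each variable, is at most the product of their means. For $|\lambda|\|x\|_\infty\|y\|_\infty\le1$ this gives

$$\mathbf Ee^{\lambda\langle y,Ux\rangle}=\mathbf E\prod_i\cosh(\lambda x_iy_{\pi(i)})\le\prod_i\Big(1+\frac{\lambda^2x_i^2\|y\|_2^2}{n}\Big)\le e^{\lambda^2\|x\|_2^2\|y\|_2^2/n}.$$

Apply Markov's inequality and optimize $\lambda$. ∎

**Lemma 3.** *Let $j\ge1$, and let $\mathcal R$ be a set of at most $e^{jL}$ vectors, each satisfying $|\rho_i|\le\sigma_i$ for all $i$. Then*

$$\mathbf E\max_{\rho\in\mathcal R}|\langle\rho,Ux\rangle|\le2\sqrt{jL/n}\,\|\sigma\|_2\|x\|_2.$$

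*Proof.* Given $\pi$, each inner product is a Rademacher sum with variance at most $\sum_i\sigma_{\pi(i)}^2x_i^2$. Use the sub-Gaussian maximal inequality, and then Jensen's inequality in $\pi$. ∎

We also use Talagrand's majorizing measure theorem [22]. It says that every nonempty bounded $T\subset\mathbb R^n$ has subsets $T_l$ with $|T_l|\le2^{2^l}$ such that

$$\sup_{x\in T}\sum_{l\ge0}2^{l/2}\|x-x^{(l)}\|_2\le Cw(T),\tag{3}$$

where $x^{(l)}$ is a point of $T_l$ nearest to $x$.

### 2.2 A Splitting Lemma

By duality, (1) gives

$$\min_{y\in\mathcal E}\|z-y\|_\infty=\max\{\langle z,v\rangle:v\in\mathcal V,\ \|v\|_1\le1\}\le\|z\|_2/\sqrt k.\tag{4}$$

Applying this to the coordinate vectors, we obtain an $n\times n$ matrix

$$M=I+R,\qquad \operatorname{range}(M)\subset\mathcal E,\qquad|R_{ij}|\le k^{-1/2}.\tag{5}$$

The next lemma selects a sparsity scale $s$. The large singular values of $M$ will measure vectors that are spread beyond this scale. The small ones will be harmless for sparser vectors.

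**Lemma 4.** *Let $k\ge4$ and $0<\delta\le1/4$. There are a number $s>0$, a splitting $R=R_1+R_2$, and positive semidefinite matrices $H,H',\Sigma$ with the following properties.*

*(a) $\operatorname{tr}H\le\delta n$, $\operatorname{tr}H'\le\delta n$, and $|z^TR_1u|^2\le(z^THz)(u^TH'u)$ for all $z,u$.*

*(b) $\|R_2\|_F^2\le25\delta n^2/s$.*

*(c) $\operatorname{range}(\Sigma)\subset\mathcal E$, $\operatorname{tr}\Sigma=n$, and every row $y$ of $\Sigma$ satisfies*

$$\|y\|_2\le\frac2\delta\sqrt{\frac nk},\qquad\|y\|_\infty\le\frac{4\sqrt{sm}}{k\,\delta^{3/2}}.$$

*Proof.* Write the singular value decomposition $M=\sum_l\mu_l\alpha_l\beta_l^T$, with at most $m$ positive values $\mu_1\ge\mu_2\ge\cdots$. We have $\sum_l\mu_l\ge\operatorname{tr}M\ge n/2$. Let $d$ be the first index with $\mu_1+\dots+\mu_d\ge\delta n$, and put

$$\mu=\mu_d,\qquad s=\frac{\delta n^2}{m\mu^2}.$$

Define

$$R_1=\sum_{l<d}\mu_l\alpha_l\beta_l^T,\qquad H=\sum_{l<d}\mu_l\alpha_l\alpha_l^T,\qquad H'=\sum_{l<d}\mu_l\beta_l\beta_l^T.$$

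Part (a) follows from the choice of $d$ and the Cauchy–Schwarz inequality.

Next, $m\mu\ge\sum_{l\ge d}\mu_l\ge n/4$, so $\sqrt n\le4\mu\sqrt m$. Since $R_2=(M-R_1)-I$,

$$\|R_2\|_F\le\mu\sqrt m+\sqrt n\le5\mu\sqrt m.$$

This is (b).

Finally, let

$$\Sigma=\frac{n}{\mu_1+\dots+\mu_d}\sum_{l\le d}\mu_l\alpha_l\alpha_l^T.$$

Then $\Sigma^2\preceq\delta^{-2}MM^T$ and $\Sigma\preceq(\delta\mu)^{-1}MM^T$. By (5), the diagonal entries of $MM^T$ are at most $2+2n/k\le4n/k$. The first relation gives the bound on $\|y\|_2$. The second gives

$$|\Sigma_{ij}|\le\max_i\Sigma_{ii}\le\frac{4n}{k\delta\mu},$$

which is the bound on $\|y\|_\infty$. ∎

## 3 Almost Isometry

### 3.1 An Embedding Theorem

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $A\in\mathbb R^{m\times n}$ satisfy (1), let $0<\varepsilon\le1/2$, and suppose that*

$$q:=\frac{c\,\varepsilon^{10}}{L^{14}}\cdot\frac{k^2}{m}\ \ge\ L.\tag{6}$$

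*Then there is a norm $\|\cdot\|_A$ on $\mathbb R^m$, depending only on $A$, $k$ and $\varepsilon$, for which the following hold.*

*(a) For every $x\in\mathbb R^n$, with probability at least $1-e^{-q}$,*

$$(1-\varepsilon)\|x\|_2\le\|AUx\|_A\le(1+\varepsilon)\|x\|_2.$$

*(b) For every nonempty bounded $T\subset\mathbb R^n$, with probability at least $1-2e^{-q/2}$,*

$$\big|\,\|AUx\|_A-\|x\|_2\,\big|\le\varepsilon\|x\|_2+\frac{Cw(T)}{\sqrt q}\qquad\text{for all }x\in T.\tag{7}$$

The proof occupies Sections 3.3–3.5. The norm is chosen before $U$, $x$ and $T$. For a KGG matrix, the quantity $q$ in (6) is at least $c\varepsilon^{10}m/L^{16}$.

**Remark 1.** The theorem has a converse. Suppose that (7) holds for some norm and a single $U$, with $\varepsilon\le1/2$ and with $T$ equal to the unit $\ell_1$-ball. If $v\in\mathcal V$ and $\|v\|_1=1$, then $x=U^Tv$ lies in $T$ and $AUx=0$. Hence $\|v\|_2\le C\sqrt{L/q}$, so (1) holds with $k=cq/L$.

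Consequently, for fixed $\varepsilon$ and for $m$ above a suitable power of $L$, the following are equivalent, with the powers of $L$ allowed to differ:

- condition (1) holds with $k\ge m/L^{O(1)}$;
- conclusion (b) holds in some norm with $q\ge m/L^{O(1)}$.

### 3.2 What the Theorem Gives for Recovery

Let $\Omega\subset\mathbb R^n$ be a closed prior-information set with at least two points. Its set of normalized secants is

$$D=\{(x-x')/\|x-x'\|_2:\ x,x'\in\Omega,\ x\ne x'\}.$$

Given $b=AU\hat x+e$, consider the decoding model

$$x^*\in\arg\min_{x\in\Omega}\|AUx-b\|_A.$$

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $\varepsilon':=\varepsilon+C(w(D)+1)/\sqrt q<1$. For every $\hat x\in\mathbb R^n$, with probability at least $1-2e^{-q/2}$, the following holds for all $e$:*

$$\|x^*-\hat x\|_2\le\frac{1+\varepsilon'}{1-\varepsilon'}\,\min_{x\in\Omega}\|x-\hat x\|_2+\frac{2\|e\|_A}{1-\varepsilon'}.$$

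*Proof.* Let $x_0\in\Omega$ be nearest to $\hat x$, and let $T$ consist of the normalized nonzero vectors $x-\hat x$ with $x\in\Omega$. Write $x-\hat x=(x-x_0)+(x_0-\hat x)$. The two terms have lengths at most $2\|x-\hat x\|_2$ and $\|x-\hat x\|_2$. Hence $w(T)\le2w(D)+1$.

By (7), the lengths of all vectors $x-\hat x$ are preserved within $1\pm\varepsilon'$. Optimality of $x^*$ gives

$$\|AU(x^*-\hat x)\|_A\le\|AU(x_0-\hat x)\|_A+2\|e\|_A,$$

and the claim follows. ∎

For vectors with $r$ nonzeros in any fixed orthonormal basis, $w(D)^2\le CrL$. For $d\times d$ matrices of rank at most $r$, $w(D)^2\le Crd$. The signal $\hat x$ need not belong to the model. The decoder is a convex program when $\Omega$ is convex.

### 3.3 A Null Space Inequality for Sparse Vectors

We fix the parameters for the proof of Theorem 1. Put

$$\eta=c_0\varepsilon,\qquad\delta=\frac{\eta^2}{L^4},\qquad a=\frac{C_1L^7\sqrt m}{\eta^4k},\qquad q=\frac{\eta^2}{a^2}.\tag{8}$$

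The absolute constant $C_1\ge2$ is chosen in Section 3.4. The constant $c_0\le1$ is chosen last, and no constant denoted by $C$ depends on it. The value of $q$ has the form (6). From $q\ge L$ and $k\le\min\{2m,n\}$ we obtain

$$q\le\eta^{10}k/L^{14},\qquad 1/k\le\delta\le1/4,\qquad\eta\ge1/n.\tag{9}$$

Take $s,R_1,R_2,H,H',\Sigma$ from Lemma 4. The scale $s$ may be much larger than $k$, so the next statement does not follow directly from (1).

**Proposition 1.** *There is a norm $\omega$ on $\mathbb R^n$ with the following properties.*

*(a) For every $x$ and every $t\ge q$, with probability at least $1-e^{-t}$,*

$$\omega(Ux)\le C\eta\sqrt{t/q}\,\|x\|_2.$$

*(b) For every $h$ with at most $s$ nonzeros, with probability at least $1-e^{-3q}$,*

$$|\langle Uh,v\rangle|\le\|h\|_2\,\omega(v)\qquad\text{for all }v\in\mathcal V.$$

*Proof.* For each integer $1\le j\le\min\{s,n\}$, we construct a seminorm $\nu_j$ that satisfies

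$$\nu_j(z)\le C\sqrt{L/k}\,\|z\|_1,\qquad\mathbf E\,\nu_j(Ux)\le C\eta L^{-1/2}\|x\|_2\tag{10}$$

for all $z$ and $x$. In addition, with probability at least $1-e^{-4q}$, it will satisfy

$$|\langle Uu_j,v\rangle|\le\nu_j(v)+C\eta L^{-1/2}\|v\|_2\qquad\text{for all }v\in\mathcal V.\tag{11}$$

*Case 1: $j\le\eta^2k/L^2$.* By (4), every $u\in\mathcal F_j$ can be written as $y+\rho(u)$, where $y\in\mathcal E$ and $\|\rho(u)\|_\infty\le k^{-1/2}$. Set

$$\nu_j(z)=\max_{u\in\mathcal F_j}|\langle\rho(u),z\rangle|.$$

Then (11) holds surely. Lemma 3 gives $\mathbf E\,\nu_j(Ux)\le2\sqrt{jL/k}\,\|x\|_2$, so (10) holds.

*Case 2: $j>\eta^2k/L^2$.* Let $Q$ be the coordinate projection onto $\{i:H'_{ii}\le1\}$. It discards at most $\delta n$ coordinates. Let $y_i$ be row $i$ of $R_2Q$. By (5) and Lemma 4(a),

$$\|y_i\|_\infty\le k^{-1/2}+\sqrt{H_{ii}}.$$

Put $\sigma_i=C\big(\sqrt{L/n}\,\|y_i\|_2+L\|y_i\|_\infty/\sqrt j\big)$. Lemma 4, together with (9) and $j\le s$, gives

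$$\frac{\|\sigma\|_2^2}{n}\le C\Big(\frac{L\delta}{s}+\frac{L^2(k^{-1}+\delta)}{j}\Big)\le\frac{CL^2\delta}{j}.\tag{12}$$

Let $\mathcal G_j$ consist of those $u\in\mathcal F_j$ for which

$$\|u-Qu\|_2^2\le8\delta,\qquad(Qu)^TH'Qu\le8\delta,$$

$$\|RQu\|_\infty\le C\sqrt{L/k},\qquad|(R_2Qu)_i|\le\sigma_i\ \text{ for all }i.$$

For $u=Uu_j$, each of the first two conditions fails with probability at most $1/8$, by (2) and Markov's inequality. With sufficiently large constants, the same is true of the third by Hoeffding's inequality and of the fourth by Lemma 2, using a union bound over the coordinates. Hence

$$\mathbf{Prob}\{Uu_j\in\mathcal G_j\}\ge1/2.$$

Define

$$\nu_j(z)=\max_{u\in\mathcal G_j}|\langle RQu,z\rangle|.$$

The first part of (10) is immediate. For the second, split $R=R_1+R_2$. By Lemma 4(a) and (2), the contribution of $R_1$ is at most

$$\sqrt{8\delta}\;\mathbf E\sqrt{(Ux)^THUx}\le\sqrt8\,\delta\|x\|_2.$$

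By Lemma 3 and (12), the contribution of $R_2$ is at most $CL^{3/2}\sqrt\delta\,\|x\|_2$. Since $\sqrt\delta=\eta/L^2$, this proves (10).

To prove (11), let $f(z)=\max_{u\in\mathcal G_j}\langle u,z\rangle$. This function is $j^{-1/2}$-Lipschitz in the $\ell_1$-norm, and $f(Uu_j)=1$ with probability at least $1/2$. Lemma 1 first gives $\mathbf Ef(Uu_j)\ge1-C/\sqrt j$. It then gives $f(Uu_j)\ge1-C\sqrt{q/j}$ with probability at least $1-e^{-4q}$.

On this event, some $u\in\mathcal G_j$ satisfies

$$\|Uu_j-u\|_2^2\le C\sqrt{q/j}\le C\eta^2/L,$$

where we used (9) and the lower bound on $j$. Now

$$Uu_j=MQu-RQu+(u-Qu)+(Uu_j-u).$$

The first term is orthogonal to $\mathcal V$, and the last two have length at most $C\eta L^{-1/2}$. This proves (11).

*Construction of $\omega$.* Put $\nu=\max_j\nu_j$, with $\nu=0$ if $s<1$. For a sufficiently large absolute constant $C_2$, let

$$\omega(z)=C_2\big(\sqrt L\,\nu(z)+\eta\|z\|_2\big).$$

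There are at most $n$ indices $j$. Lemma 1, (10) and (9) therefore give, for a unit vector $x$,

$$\mathbf E\,\nu(Ux)\le C\eta L^{-1/2}+CL/\sqrt k\le C\eta L^{-1/2}.$$

The $\ell_1$-Lipschitz constant of $\sqrt L\,\nu$ is at most $CL/\sqrt k\le Ca$. Since $a\sqrt t=\eta\sqrt{t/q}$, another use of Lemma 1 proves (a).

For (b), invariance of the law of $U$ lets us assume $h_1\ge\dots\ge h_n\ge h_{n+1}:=0$. Then $h=\sum_{j\le s}\theta_ju_j$ with $\theta_j=(h_j-h_{j+1})\sqrt j\ge0$, and

$$\sum_j\theta_j=\sum_jh_j\big(\sqrt j-\sqrt{j-1}\big)\le\sqrt{2L}\,\|h\|_2.$$

The events (11) hold together with probability at least $1-ne^{-4q}\ge1-e^{-3q}$. Summing them with weights $\theta_j$ proves (b). ∎

### 3.4 The Lasso Value and Its Bias

Define

$$\Phi(z)=\min_{h\in\mathbb R^n}\big\{(z-h)^T\Sigma(z-h)+2a\|h\|_1\big\}.$$

This function is convex and even, and $0\le\Phi(z)\le z^T\Sigma z$. It is unchanged when an element of $\mathcal V$ is added to $z$. It is also $2a$-Lipschitz in the $\ell_1$-norm. By Lemma 1, for $\|x\|_2\le2$ and $t\ge q$,

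$$\mathbf{Prob}\big\{|\Phi(Ux)-\mathbf E\Phi(Ux)|>C\eta\sqrt{t/q}\big\}\le e^{-t}.\tag{13}$$

The bias of $\Phi$ is

$$G(x)=\|x\|_2^2-\mathbf E\Phi(Ux).$$

Below, $x_S$ denotes $x$ with its entries outside $S$ set to zero.

**Proposition 2.** *The function $G$ is convex and invariant under signed permutations, and $0\le G(x)\le\|x\|_2^2$. Let $\|x\|_2\le2$ and $S=\{i:|x_i|>2/\sqrt s\}$. Then*

$$G(x)\le G(x_S)+17\eta,\tag{14}$$

*and $G$ has a subgradient $h$ at $x_S$ that is supported on $S$ and satisfies $\|h\|_2\le8$.*

*Proof.* By (2) and $\operatorname{tr}\Sigma=n$, we have $G(x)=\mathbf E\Delta(Ux)$, where

$$\Delta(z)=z^T\Sigma z-\Phi(z)=\max_h\big\{2h^T\Sigma z-h^T\Sigma h-2a\|h\|_1\big\}.$$

Thus $\Delta$ is nonnegative and convex, and it vanishes whenever $\|\Sigma z\|_\infty\le a$. The first assertions follow.

Let $g\ne0$ be a subgradient of $G$ at a point $x'$ with $\|x'\|_2\le2$. Then

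$$2\|g\|_2\le G(x'+2g/\|g\|_2)\le16,$$

so $\|g\|_2\le8$. To obtain $h$, average a subgradient at $x_S$ with its reflection in the coordinates outside $S$.

It remains to prove (14). Put $r=(x-x_S)/\eta$, so that $\|r\|_2\le2/\eta$ and $\|r\|_\infty\le2/(\eta\sqrt s)$. Apply Lemma 2 with $t=4L$ to each row of $\Sigma$. By Lemma 4(c), except with probability $(2n)^{-3}$,

$$\|\Sigma Ur\|_\infty\le\frac C\eta\Big(\frac{\sqrt L}{\delta\sqrt k}+\frac{L\sqrt m}{k\,\delta^{3/2}}\Big)\le a.$$

The last inequality uses $k\le2m$ and fixes $C_1$. The unknown scale $s$ has cancelled. Since $\|\Sigma\|\le n$ and $\eta\ge1/n$,

$$G(r)\le n\|r\|_2^2\,(2n)^{-3}\le1.$$

Let $g$ be a subgradient of $G$ at $x$. Then

$$1\ge G(r)\ge G(x)+\langle g,r-x\rangle\ge\langle g,r\rangle-16.$$

Hence $G(x_S)\ge G(x)-\eta\langle g,r\rangle\ge G(x)-17\eta$. ∎

### 3.5 Proof of Theorem 1

*Step 1: restoring the bias.* Define

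$$\Psi(z)=\inf_{v\in\mathcal V}\{G(z+v)+8\omega(z+v)\},\qquad F=\Phi+\Psi.$$

The function $F$ is finite, nonnegative, convex and even. It vanishes at $0$ and is constant on cosets of $\mathcal V$.

Fix $x$ with $\|x\|_2\le2$, and let $z=Ux$. Taking $v=0$ gives

$$\Psi(z)\le G(x)+8\omega(z).\tag{15}$$

For the reverse bound, take $S$ and $h$ from Proposition 2, and note that $|S|\le s$. The vector $Uh$ is a subgradient of $G$ at $Ux_S$, and it is orthogonal to $z-Ux_S$. On the event of Proposition 1(b), every $v\in\mathcal V$ therefore satisfies

$$\begin{aligned}G(z+v)&\ge G(x_S)+\langle Uh,v\rangle\\&\ge G(x_S)-8\omega(v)\\&\ge G(x_S)-8\omega(z+v)-8\omega(z).\end{aligned}$$

With (14), this gives $\Psi(z)\ge G(x)-17\eta-8\omega(z)$.

Now apply (13) and Proposition 1(a) with $t=3q$. Since $\mathbf E\Phi(Ux)+G(x)=\|x\|_2^2$, there is an absolute constant $C_3$ such that

$$\mathbf{Prob}\big\{|F(Ux)-\|x\|_2^2|>C_3\eta\big\}\le3e^{-3q}.\tag{16}$$

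*Step 2: the norm.* Let $N$ be the Minkowski functional of $\{F\le1\}$. It is a seminorm that vanishes on $\mathcal V$. Moreover, $N(z)\le1$ if and only if $F(z)\le1$, and convexity gives $N\le\max\{1,F\}$.

With $A^+$ the pseudoinverse of $A$, set

$$\|b\|_A=N(A^+b)+\frac{\varepsilon\|b\|_2}{2\|A\|}.$$

This is a norm on $\mathbb R^m$, and

$$N(z)\le\|Az\|_A\le N(z)+\tfrac\varepsilon2\|z\|_2.\tag{17}$$

Choose $c_0$ so that $C_3\eta<\varepsilon/2$. For a unit vector $x$, apply (16) to $x/(1+\varepsilon/2)$ and to $x/(1-\varepsilon/2)$. Their squared lengths are at most $1-\varepsilon/2$ and at least $1+\varepsilon$, respectively. Hence

$$1-\varepsilon/2\le N(Ux)\le1+\varepsilon/2$$

except with probability $6e^{-3q}\le e^{-q}$. Together with (17), this proves (a).

*Step 3: arbitrary sets.* For a unit vector $x$, we bound $F(Ux)$ from above by (13), (15) and Proposition 1(a). Using $N\le\max\{1,F\}$, (17) and homogeneity, we obtain

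$$\mathbf{Prob}\big\{\|AUx\|_A>C\sqrt{t/q}\,\|x\|_2\big\}\le2e^{-t}\qquad(x\in\mathbb R^n,\ t\ge q).\tag{18}$$

Take the sets $T_l$ of (3), and choose $l_0$ with $q/4<2^{l_0}\le q/2$. This is possible because (9) forces $n$, and hence $q$, to be large. By (a), all points of $T_{l_0}$ have their lengths preserved within $1\pm\varepsilon$, except with probability $e^{-q/2}$.

For each $l\ge l_0$ there are at most $2^{3\cdot2^l}$ increments $x^{(l+1)}-x^{(l)}$. Apply (18) to each of them with $t=8\cdot2^l$. The total probability of failure is at most

$$2\sum_{l\ge l_0}e^{-5\cdot2^l}\le e^{-q/2}.$$

Outside these exceptional events, (3) gives, for all $x\in T$,

$$\|AU(x-x^{(l_0)})\|_A\le\frac C{\sqrt q}\sum_{l\ge l_0}2^{l/2}\|x^{(l+1)}-x^{(l)}\|_2\le\frac{Cw(T)}{\sqrt q}.$$

It also gives $\|x-x^{(l_0)}\|_2\le Cw(T)/\sqrt q$. The triangle inequality proves (b). ∎

## 4 Optimality

### 4.1 Preliminaries

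Say that a norm $\|\cdot\|_X$ on $\mathbb R^m$ has *distortion $K$ at level $q$* for $A$ if, for every $x$,

$$\mathbf{Prob}\{\|x\|_2\le\|AUx\|_X\le K\|x\|_2\}\ge1-e^{-q}.$$

After rescaling, Theorem 1 with $\varepsilon=1/2$ gives distortion $3$.

Each point of $\mathcal F_j$ has probability at least $e^{-jL}$. Therefore

$$jL<q\quad\Longrightarrow\quad1\le\|Au\|_X\le K\ \text{ for all }u\in\mathcal F_1\cup\dots\cup\mathcal F_j.\tag{19}$$

The same reasoning, applied to a null vector with at most $m+1$ nonzeros, shows that $q\le(m+1)L$ for every matrix.

Let $\Gamma\in\mathbb R^{m\times n}$ have independent $N(0,1/m)$ entries. For $m\ge C$, each of the following standard facts holds with probability at least $0.9$; see [6].

- **(G1)** The null space of $\Gamma$ satisfies the KGG inequality.
- **(G2)** Every submatrix with at most $m$ columns has operator norm at most $C\sqrt L$.
- **(G3)** If $n\ge4m$, all $m$ singular values lie between $\frac14\sqrt{n/m}$ and $2\sqrt{n/m}$.

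We also use three facts about sums of at most $n$ vectors $y_i$ in a normed space [16, Chapters 3–4]. Let $\xi_i$ be independent signs and $g_i$ independent standard normal variables. First,

$$c\,\mathbf E\Big\|\sum\xi_iy_i\Big\|\le\mathbf E\Big\|\sum g_iy_i\Big\|\le C\sqrt L\;\mathbf E\Big\|\sum\xi_iy_i\Big\|.$$

Second, the expected norm of a centered Gaussian vector is monotone in its covariance. Third, by the Kahane and Paley–Zygmund inequalities, $\|\sum\xi_iy_i\|$ is at least half its mean with probability at least $c$.

### 4.2 Two Lower Bounds

**Theorem 2.** *Let $1\le k\le cm/L^3$ and $n\ge m^2/k$. There is a matrix $A\in\mathbb R^{m\times n}$ satisfying (1) with the following properties.*

*(a) No norm has distortion $3$ at a level $q>CL^7(1+k^2/m)$.*

*(b) If $U$ is replaced by a diagonal matrix of independent signs, then every norm has distortion at least $c\sqrt{m/(kL^3)}$ at every level $q\ge C$.*

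For $k>cm/L^3$, the bound $q\le(m+1)L$ already gives $q\le CL^7k^2/m$. Thus, for $n\ge m^2/k$, the order in Theorem 1 is optimal up to logarithmic factors. Part (b), with $k=m/L^4$, shows that signs alone fail even for nearly optimal matrices.

**Theorem 3.** *Let $m\ge C$, let $j\ge2$ be even, and let $n\ge4mj$. There is a matrix $A\in\mathbb R^{m\times n}$ satisfying the KGG inequality for which every Euclidean norm $\|b\|_X=\|Bb\|_2$ has distortion at least $\sqrt j/8$ at every level $q>jL$.*

Hence Theorem 1 cannot be obtained by restoring RIP through row operations and then applying [15].

### 4.3 Proofs of the Lower Bounds

**Proof of Theorem 2.** Put

$$\tau^2=\frac{c_4m}{kL},\qquad\Lambda=C_4L,\qquad n_1=\lceil n\Lambda^2/\tau^2\rceil,$$

with $c_4$ small and $C_4$ large. The constant $c$ in the hypothesis is chosen afterwards, so that $\Lambda/\tau$ and $1/m$ are as small as we need. The hypotheses then give $\tau\ge1$ and $4m\le n_1\le n/2$.

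Choose $\Gamma=[\Gamma_1\ \Gamma_2]$ satisfying (G1) and (G2), where $\Gamma_1$ has $n_1$ columns and satisfies (G3). Let

$$A=[\tau\Gamma_1\ \ \Gamma_2].$$

This rescaling lowers the null space ratio by a factor of at most $\tau$, so $A$ satisfies (1).

Fix a norm $\|\cdot\|_X$ and let $\kappa=\mathbf E\|g\|_X/\sqrt m$, with $g$ standard normal in $\mathbb R^m$. By (G3) and the comparisons above,

$$\mathbf E\|\Gamma_1\xi\|_X\ge c\kappa\sqrt{n_1/L}.\tag{20}$$

Now let $z$ have a fixed support of size at most $m$ in the second block, with independent entries $\pm m^{-1/2}$ there. By (G2) and the same comparisons,

$$\mathbf E\|Az\|_X\le C\kappa\sqrt L.\tag{21}$$

(a) Suppose the norm has distortion $3$ at a level $q\ge C$. For $x=u_n$, the measurement is $(\tau\Gamma_1\xi+\Gamma_2\xi')/\sqrt n$. Replacing $\xi'$ by $-\xi'$ and averaging shows that $\tau\|\Gamma_1\xi\|_X\le3\sqrt n$ with probability at least $1-2e^{-q}$. Its mean is therefore at most $6\sqrt n$. By (20),

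$$\kappa\le C\sqrt L/\Lambda.$$

Next take $x=u_m$, and split $Ux=z'+z''$ according to the two blocks. By (21),

$$\mathbf E\|Az''\|_X\le CL/\Lambda\le1/8.$$

The number $J$ of nonzeros in $z'$ satisfies $\mathbf EJ\le2m\Lambda^2/\tau^2$. Put $j=\lceil48^2m\Lambda^4/\tau^4\rceil$, and suppose that $q>jL$. Split $z'$ into at most $J/j+1$ pieces, each with at most $j$ nonzeros. By (19),

$$\mathbf E\|Az'\|_X\le3\Big(\frac{\mathbf EJ}{\sqrt{jm}}+\sqrt{\frac jm}\Big)\le\frac14.$$

Thus $\mathbf E\|AUx\|_X\le3/8$, whereas the assumed lower bound gives $\mathbf E\|AUx\|_X\ge1-e^{-q}$. This contradiction shows that

$$q\le jL\le CL^7(1+k^2/m).$$

(b) Suppose that signs alone give distortion $K$. Testing $u_{n_1}$ and using (20) yields $c\tau\kappa/\sqrt L\le2K$. Testing a unit vector with $m$ equal entries in the second block and using (21) yields $C\kappa\sqrt L\ge1/2$. Hence $K\ge c\tau/L$. ∎

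**Proof of Theorem 3.** Choose disjoint sets $S_1,\dots,S_{4m}$, each with $j$ elements. Let $W\in\mathbb R^{4m\times n}$ have their indicator vectors as rows. Put

$$A=\Gamma+\Gamma_0W,$$

where $[\Gamma\ \Gamma_0]$ is an $m\times(n+4m)$ Gaussian matrix as above.

If $Av=0$, then $(v,Wv)$ is a null vector of $[\Gamma\ \Gamma_0]$. Its $\ell_1$-norm is at most $2\|v\|_1$, and its $\ell_2$-norm is at least $\|v\|_2$. Hence (G1) implies the KGG inequality for $A$.

Let $Y_+$ have the columns $j^{-1/2}\mathbf 1_{S_i}$. Obtain $Y_-$ by reversing half of the nonzero signs in each column. Then $WY_+=\sqrt j\,I$ and $WY_-=0$. Consequently, both $AY_+/\sqrt{j+1}$ and $AY_-$ are $m\times4m$ Gaussian matrices. Fix a realization in which (G1) holds and both of these matrices satisfy (G3). For every $B$,

$$\|BAY_+\|_F\ge\tfrac12\sqrt j\,\|B\|_F,\qquad\|BAY_-\|_F\le4\|B\|_F.$$

By (19), distortion $K$ at a level $q>jL$ requires every column of $BAY_+$ to have length at most $K$, and every column of $BAY_-$ to have length at least $1$. Therefore $K\ge\sqrt j/8$. ∎

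## 5 Conclusions

The null space ratio was known to control sparse recovery. We have shown that it also controls the preservation of Euclidean distances, once the columns are randomly signed and permuted and the measurements are read in an appropriate norm. Up to logarithmic factors, every KGG matrix has the embedding power of a Gaussian matrix, even when no matrix with its null space has RIP. In this sense the subspace approach of [24] extends to dimension reduction.

Three questions remain. The first is to find the correct powers of $\varepsilon$ and $\log n$. The second is whether the norm can be made efficiently computable. The third is whether an estimator that is not a norm can reach level $k$, up to logarithmic factors, when $m$ is much larger than $k$. Theorem 2 does not exclude this.
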